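# Lateral and integral convexity: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samieinia proved that every $C$-laterally convex function $f:\mathbb Z^n\to\mathbb R$ is integrally convex. We give a short, self-contained proof. At the common facet of two unit cubes, lateral convexity provides one number separating all backward differences from all forward differences. This number defines a convex function touching the canonical extension from below.

**Mathematics Subject Classification (2020).** 39A12; 52A41; 90C27.

**Keywords.** Lateral convexity, integral convexity, canonical extension, convex minorant.

## 1. Introduction

Two ways to define convexity for a function $f:\mathbb Z^n\to\mathbb R$ are compared in this note:

(I) *Lateral convexity:* certain second differences of $f$ are nonnegative.

(II) *Integral convexity:* the convex envelopes of $f$ on the unit cubes fit together into a convex function on $\mathbb R^n$.

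Favati and Tardella [1] introduced (II) and characterized it by a midpoint inequality for lattice points at $\ell^\infty$-distance two. Kiselman [5] described it by second differences when $n=2$, and Kiselman and Samieinia [6] developed the general notion (I).

Samieinia [9, Theorem 4.1] proved that (I), for the set $C$ of differences recalled below, implies (II) in every dimension. That proof verifies a midpoint inequality and then applies a sharpened Favati–Tardella criterion [9, Proposition 3.4]. Most of the work lies in the criterion, whose proof treats different kinds of segments separately and enlarges boxes by two inductions.

The shortest other routes that we know also pass through a midpoint criterion. Moriguchi, Murota, Tamura and Tardella [7, Appendix A] shortened the proof of the Favati–Tardella criterion by first establishing convexity on boxes of side two. Murota and Tamura [8, Theorems 2.1 and 3.2] obtain a global midpoint criterion by repeatedly rewriting convex combinations. Both papers also allow the value $+\infty$.

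We prove Samieinia's theorem directly, with no midpoint criterion, no induction and no rewriting of convex combinations. The hypothesis is used once, to choose a number $c$, and the required convex minorant is then given by a formula. We have not found this step in earlier work.

The passage from facets to the whole space is standard, and we include its proof. Generic segments already occur in step (iii) of the proof of [9, Proposition 3.4]. Checking convexity on adjacent cells is familiar from Hajek's multimodular functions [2]; see also Iwamasa [3, Section 7.2]. For touching convex minorants as a test of convexity, see Kedlaya and Tynan [4, Lemma 3.3].

Sections 2 and 3 contain the definitions and this standard step. The theorem is proved in Section 4.

## 2. Lateral convexity

Write $D_af(x)=f(x+a)-f(x)$, let $e_1,\dots,e_n$ be the standard basis, and put

$$C=\{(e_k,b)\mid 1\le k\le n,\ b\in\{-1,0,1\}^n,\ b_k=1\}.$$

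**Definition 2.1** ([6], [9]). A function $f:\mathbb Z^n\to\mathbb R$ is *$C$-laterally convex* if $D_bD_af\ge0$ on $\mathbb Z^n$ for every $(a,b)\in C$.

## 3. A test for integral convexity

By a *cube* we mean a set $a+[0,1]^n$ with $a\in\mathbb Z^n$.

**Definition 3.1** ([1]). The *canonical extension* $F=\operatorname{can}(f)$ of $f:\mathbb Z^n\to\mathbb R$ is given on each cube $Q$ by

$$F(z)=\min\Big\{\sum_x\lambda_xf(x)\ \Big|\ \lambda_x\ge0,\ \sum_x\lambda_x=1,\ \sum_x\lambda_xx=z\Big\},$$

where $x$ runs through the vertices of $Q$. The function $f$ is *integrally convex* if $F$ is convex on $\mathbb R^n$.

If $z$ lies in a face of $Q$, only vertices of that face can have positive weight. Thus the definitions on different cubes agree, and $F=f$ on $\mathbb Z^n$. We use two immediate properties of $F$.

**(a)** On each cube, $F$ is a maximum of finitely many affine functions, since its graph is the lower boundary of the convex hull of the points $(x,f(x))$. In particular, $F$ is convex on each cube and continuous on $\mathbb R^n$.

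**(b)** If $G$ is convex on a cube and $G\le f$ at its vertices, then $G\le F$ on that cube, by Jensen's inequality.

A *wall* is a facet of a cube. If a wall $W$ is orthogonal to $e_k$, then $W+[-1,1]e_k$ is the union of the two cubes containing $W$. It is a neighborhood of every relative interior point of $W$.

**Lemma 3.2.** *Let $f:\mathbb Z^n\to\mathbb R$ and $F=\operatorname{can}(f)$. Suppose that for each point $z$ in the relative interior of a wall there is a convex function $G$, defined near $z$, with $G\le F$ and $G(z)=F(z)$. Then $F$ is convex.*

*Proof.* Let $Z$ be the set of points with at least two integer coordinates. A point $z\notin Z$ lies either in the relative interior of a wall or in the interior of a cube, and in the second case we take $G=F$. In both cases, for small $h$,

$$F(z+h)+F(z-h)\ \ge\ G(z+h)+G(z-h)\ \ge\ 2G(z)=2F(z).$$

On a line that misses $Z$, the function $F$ is continuous and piecewise affine by (a), and this inequality says that its slope does not decrease at any break point. Hence $F$ is convex on that line.

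Fix $v\in\mathbb R^n$. Since $Z$ is a countable union of affine subspaces of codimension two, $Z+\mathbb Rv$ has measure zero. So $p+\mathbb Rv$ misses $Z$ for a dense set of points $p$, and for these

$$F(p+tv)\le(1-t)F(p)+tF(p+v),\qquad 0\le t\le1.$$

By continuity this holds for all $p$. □

## 4. From lateral convexity to integral convexity

**Theorem 4.1** (Samieinia [9]). *For every $n\ge1$, every $C$-laterally convex function $f:\mathbb Z^n\to\mathbb R$ is integrally convex.*

*Proof.* Let $W$ be a wall orthogonal to $e=e_k$. For any vertices $x,y$ of $W$, the pair $(e,b)$ with $b=y-x+e$ belongs to $C$. The inequality $D_bD_ef(x-e)\ge0$ reads

$$f(x)-f(x-e)\ \le\ f(y+e)-f(y).$$

Let $c$ be the maximum of the left-hand side over the vertices $x$ of $W$. Then $c$ is at most every value of the right-hand side. Hence, for every vertex $x$ of $W$,

$$f(x)+ct\le f(x+te),\qquad t=-1,0,1.\tag{1}$$

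On the union of the two cubes containing $W$, define

$$G(w+te)=F(w)+ct,\qquad w\in W,\ -1\le t\le1.\tag{2}$$

This function is convex, because $F$ is convex on $W$. By (1), $G\le f$ at the vertices of both cubes, so $G\le F$ on both cubes by (b). Finally, $G=F$ on $W$. By Lemma 3.2, $F$ is convex. □

This completes the proof of the theorem. A small change in (2) also proves the sharpened midpoint criterion on which the original proof rests.

**Proposition 4.2** ([9, Proposition 3.4]). *A function $f:\mathbb Z^n\to\mathbb R$ is integrally convex if and only if*

$$2F\Big(\frac{x+y}2\Big)\le f(x-e_k)+f(y+e_k)\tag{3}$$

*for every $k$ and all vertices $x,y$ of every wall orthogonal to $e_k$.*

*Proof.* Convexity of $F$ gives (3). Conversely, assume (3), and let $z$ lie in a wall $W$ orthogonal to $e=e_k$. By (a) there is an affine function $\ell\le F$ on $W$ with $\ell(z)=F(z)$. For vertices $x,y$ of $W$, the left-hand side of (3) is at least $\ell(x)+\ell(y)$, so

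$$\ell(x)-f(x-e)\le f(y+e)-\ell(y).$$

Let $c$ be the maximum of the left-hand side, and put $G(w+te)=\ell(w)+ct$. As before, $G\le f$ at the vertices of the two cubes containing $W$, so $G\le F$ on both. Since $G(z)=F(z)$, Lemma 3.2 applies. □

In [9], lateral convexity is also defined for functions with infinite values, using upper addition, under which a sum containing $+\infty$ equals $+\infty$. The next example shows that Theorem 4.1, here as in [9], needs the assumption of real values.

**Example 4.3.** Let $n=1$, and let $f$ be $0$ on $\{0,3\}$ and $+\infty$ elsewhere. For every $x$, at least one of $f(x)$ and $f(x+2)$ is $+\infty$. Thus every second difference required by $C=\{(1,1)\}$ equals $+\infty$, and $f$ is $C$-laterally convex. Its canonical extension is finite only at $0$ and $3$, so it is not convex.

**Conclusion.** For a real-valued function, $C$-lateral convexity says that at each wall a single slope separates the backward differences from the forward differences. Extending $F$ from the wall with this slope gives a touching convex minorant, and integral convexity follows.

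## References

[1] P. Favati and F. Tardella, Convexity in nonlinear integer programming. *Ricerca Operativa* **53** (1990), 3–44.

[2] B. Hajek, Extremal splittings of point processes. *Math. Oper. Res.* **10** (1985), 543–556.

[3] Y. Iwamasa, Towards discrete convex analysis over classical root systems. Preprint, 2026, arXiv:2608.16090.

[4] K. S. Kedlaya and P. Tynan, Detecting integral polyhedral functions. arXiv:0811.3241.

[5] C. O. Kiselman, Minima locaux, fonctions marginales et hyperplans séparants dans l'optimisation discrète. *C. R. Math. Acad. Sci. Paris* **346** (2008), 49–52.

[6] C. O. Kiselman and S. Samieinia, Convexity of marginal functions in the discrete case. In *Analysis Meets Geometry*, Birkhäuser, 2017, 287–309.

[7] S. Moriguchi, K. Murota, A. Tamura and F. Tardella, Scaling, proximity, and optimization of integrally convex functions. *Math. Program.* **175** (2019), 119–154. arXiv:1703.10705.

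[8] K. Murota and A. Tamura, Recent progress on integrally convex functions. *Japan J. Indust. Appl. Math.* **40** (2023), 1445–1499. arXiv:2211.10912.

[9] S. Samieinia, Discrete convexity built on differences. *Portugal. Math.* **71** (2014), 25–37.
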